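\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bcal}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bwt}{\widetilde{\bs{w}}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bc}{\bs{c}}
\newcommand{\bmm}{\bs{m}}
\newcommand{\bphi}{\bs{\phi}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bR}{\bs{R}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bSig}{\bs{\Sigma}}
\newcommand{\bGam}{\bs{\Gamma}}
\newcommand{\cA}{\bcal{A}}
\newcommand{\cB}{\bcal{B}}
\newcommand{\cH}{\bcal{H}}
\newcommand{\cM}{\bcal{M}}
\newcommand{\cQ}{\bcal{Q}}
\newcommand{\cF}{\bcal{F}}
\newcommand{\cI}{\bcal{I}}
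\newcommand{\hF}{\widehat{\bcal{F}}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A short stability proof for multitask diffusion over
asynchronous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multitask diffusion LMS lets clusters of agents cooperate while they
estimate related parameter vectors. Nassif, Richard, Ferrari, and Sayed
showed that, for small step-sizes, it remains mean-square stable when
agents and links fail at random. Their argument uses block Kronecker
calculus and discards second-order terms in the step-sizes. In this
work, we prove their theorem with neither device. Each adaptation step
is exactly a convex combination of a stand-alone LMS step, with a
rescaled step-size, and of the neighbors' iterates. Jensen's inequality
then passes the stability of one LMS filter to the network, under an
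explicit step-size bound. Their conditions on the mean step-sizes and
their performance formulas follow in a few lines. Examples show that
the bounds are attained.
\end{abstract}

\section{Introduction}

In a multitask network, agents are grouped into clusters, and each
cluster learns its own parameter vector from streaming data. The
diffusion strategy of~\cite{chen2014} averages estimates inside each
cluster and uses a quadratic co-regularizer to draw adjacent clusters
together. Nassif, Richard, Ferrari, and Sayed~\cite{nassif2016} studied
this strategy with random step-sizes, combination coefficients, and
regularization factors. Their main result~\cite[Theorem~2]{nassif2016}
says that, for sufficiently small step-sizes, the algorithm is
mean-square stable provided that a first-order truncation of its
second-moment operator is stable. A condition for the latter property is
derived in~\cite[App.~B]{nassif2016}. The derivation goes through seven
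identities for block Kronecker products, four Kronecker moment matrices,
and the spectrum of a Kronecker sum.

A more direct method is known for single-task networks. Chen and
Sayed~\cite{chen2012} apply Jensen's inequality to the combination step
and follow the mean-square error of the worst node. Zhao and
Sayed~\cite{zhao2015} carry this method over to asynchronous networks
whose agents share one minimizer. In these works the combination step is
the only place where iterates are mixed. In the multitask strategy the
adaptation step mixes them too, with weights that may be asymmetric, and
this coupling is the difficulty singled out in~\cite{nassif2016}. Later
works remove it by changing the algorithm. Wang, Tay, and
Hu~\cite{wang2017}, and Nassif, Vlaski, Richard, and
Sayed~\cite{nassif2020}, evaluate the regularizer after adaptation, so
that it becomes a combination step. Their results concern the modified
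recursions over synchronous networks.

We observe that no change of algorithm is needed. The convex weights
of~\cite{wang2017,nassif2020} are already present in the original
recursion once the step-size $\mu$ is rescaled to $\mu/(1-\eta\mu)$,
where $\eta$ is the regularization strength. The worst-node method
of~\cite{chen2012,zhao2015} then applies, and proves the theorem for the
algorithm itself, with no term neglected. A second observation handles
the truncated operator: its stability condition is the mean stability
condition with the step-sizes doubled. We also borrow the block maximum
norm~\cite{takahashi2010} and a standard fourth-moment constant for
LMS~\cite{bach2013,defossez2015}. No result from these references is
assumed in the proofs.

Section~\ref{sec:model} recalls the algorithm and the asynchronous
model. Section~\ref{sec:perf} proves the four theorems
of~\cite{nassif2016}, with the same numbering.
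Section~\ref{sec:examples} tests the step-size bounds on examples.

\section{Multitask diffusion LMS with asynchronous agents}
\label{sec:model}

We use the following symbols throughout.

\medskip
\noindent
\begin{tabular}{@{}lp{0.76\columnwidth}@{}}
$\bv_k$, $\bX_{k\ell}$ & Blocks, of sizes $L\times1$ and $L\times L$, of
an $NL\times1$ vector $\bv$ and an $NL\times NL$ matrix $\bX$.\\
$\|\cdot\|$ & Euclidean norm or spectral norm.\\
$\|\bv\|_*$ & Worst-node norm $\max_k(\E\|\bv_k\|^2)^{1/2}$. For
deterministic $\bv$, this is the block maximum norm.\\
$\|\bG\|_*$ & Matrix norm induced by $\|\cdot\|_*$ on deterministic
vectors.
\end{tabular}
\medskip

\noindent A linear map is \emph{stable} if its spectral radius is less
than one or, equivalently, if its powers tend to zero.

\subsection{Multitask data model}

There are $N$ nodes, partitioned into clusters. At time $i$, node $k$
observes a regressor $\bx_k(i)\in\mathbb{R}^L$ and the scalar
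\begin{equation}
d_k(i)=\bx_k^\top(i)\bw_k^\star+z_k(i).
\label{eq:data}
\end{equation}
The unknown $\bw_k^\star$ is the same for all nodes of a cluster. The
noise $z_k(i)$ is i.i.d., has zero mean and finite variance, and is
independent of all other signals.

\begin{assumption}[Independent regressors]
The regressors are independent over time and space. The law of
$\bx_k(i)$ does not depend on $i$, and
$\bR_{x,k}\triangleq\E\{\bx_k(i)\bx_k^\top(i)\}$ is positive definite.
\end{assumption}

\noindent We write $\lambda_k$ for the largest eigenvalue of
$\bR_{x,k}$.

\subsection{Asynchronous adaptation}

Given $\eta\geq0$ and fixed initial vectors $\bw_k(0)$, the nodes run
\begin{equation}
\left\{
\begin{aligned}
\bs{\psi}_k(i+1)&=\bw_k(i)\\
&\quad+\mu_k(i)\bx_k(i)\big(d_k(i)-\bx_k^\top(i)\bw_k(i)\big)\\
&\quad+\eta\mu_k(i)\sum_{\ell}\rho_{k\ell}(i)
       \big(\bw_\ell(i)-\bw_k(i)\big),\\
\bw_k(i+1)&=\sum_{\ell}a_{\ell k}(i)\,\bs{\psi}_\ell(i+1).
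\end{aligned}\right.
\label{eq:alg}
\end{equation}
The random coefficients obey the following conditions
from~\cite{nassif2016}.
\begin{itemize}
\item \emph{Step-sizes:} $0\leq\mu_k(i)\leq\mu_{\max,k}$. We set
$\bs{M}(i)=\diag\{\mu_k(i)\}$.
\item \emph{Combination coefficients:} $\bs{A}(i)=[a_{\ell k}(i)]$ is
nonnegative with $\sum_\ell a_{\ell k}(i)=1$, and $a_{\ell k}(i)=0$ when
$k$ and $\ell$ lie in different clusters.
\item \emph{Regularization factors:} $\bs{P}(i)=[\rho_{k\ell}(i)]$ is
nonnegative with $\sum_\ell\rho_{k\ell}(i)=1$.
\item \emph{Independence and stationarity:} $\bs{M}(i)$, $\bs{A}(i)$,
and $\bs{P}(i)$ are independent of one another, of the data, and of the
past. The first and second joint moments of their entries do not depend
on $i$.
\end{itemize}
The means are denoted by $\bar\mu_k$, $\bar a_{\ell k}$, and
$\bar\rho_{k\ell}$. The assumptions of this section are in force in all
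statements below.

\section{Performance of asynchronous multitask diffusion}
\label{sec:perf}

\subsection{Mean error behavior}

Let $\bw^\star=\col\{\bw_k^\star\}$ and
$\bwt(i)=\col\{\bw_k^\star-\bw_k(i)\}$. Let $\cA(i)$, $\cM(i)$, and
$\cQ(i)$ be obtained from $\bs{A}(i)$, $\bs{M}(i)$, and
$\bI_N-\bs{P}(i)$ by multiplying each entry by $\bI_L$. Combination
stays within clusters, so $\cA^\top(i)\bw^\star=\bw^\star$.
Substituting \eqref{eq:data} into \eqref{eq:alg} therefore gives
\begin{equation}
\bwt(i+1)=\cB(i)\bwt(i)+\bu(i),
\label{eq:error}
\end{equation}
where
\begin{align*}
\cH(i)&\triangleq\cM(i)\big(\diag\{\bx_k(i)\bx_k^\top(i)\}
        +\eta\cQ(i)\big),\\
\cB(i)&\triangleq\cA^\top(i)\big(\bI-\cH(i)\big),\\
\bu(i)&\triangleq\cA^\top(i)\cM(i)\big(\eta\cQ(i)\bw^\star
        -\col\{\bx_k(i)z_k(i)\}\big).
\end{align*}
We drop the argument $i$ to denote the means $\cA$, $\cM$, $\cQ$, $\cH$,
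$\cB$, and $\bu$. By independence, $\cB=\cA^\top(\bI-\cH)$ and
$\bu=\eta\cA^\top\cM\cQ\bw^\star$, and the mean error
$\bmm(i)\triangleq\E\bwt(i)$ satisfies
\begin{equation}
\bmm(i+1)=\cB\bmm(i)+\bu.
\label{eq:mean}
\end{equation}

The analysis rests on one identity. Fix $k$ and $i$, write
$\mu=\mu_k(i)$ and $\bx=\bx_k(i)$, and suppose that $\eta\mu<1$. With
$\nu\triangleq\mu/(1-\eta\mu)$, the $k$-th block of $(\bI-\cH(i))\bv$ is
\begin{equation}
\boxed{\;(1-\eta\mu)\,(\bI-\nu\bx\bx^\top)\bv_k
+\eta\mu\sum_\ell\rho_{k\ell}(i)\,\bv_\ell\;}
\label{eq:split}
\end{equation}
This is a convex combination of an LMS step of size $\nu$ and of the
blocks of $\bv$. Bounds on $\mu$ translate into bounds on $\nu$: for any
$\kappa>0$ and $\mu\geq0$,
\begin{equation}
\mu<\frac{2}{\kappa+2\eta}
\quad\Longleftrightarrow\quad
\eta\mu<1\ \text{ and }\ \nu<\frac{2}{\kappa}.
\label{eq:equiv}
\end{equation}

\begin{theorem}[\textbf{Stability in the mean}]
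\label{th:mean}
The mean error converges to the same limit for all initial conditions if
and only if $\cB$ is stable. The limit is then $(\bI-\cB)^{-1}\bu$. If
\begin{equation}
0<\bar\mu_k<\frac{2}{\lambda_k+2\eta}\quad\text{for all }k,
\label{eq:condmean}
\end{equation}
then $\|\bI-\cH\|_*<1$ and $\cB$ is stable.
\end{theorem}

\begin{proof}
The first two claims follow from \eqref{eq:mean}, since two solutions
that initially differ by $\bv$ differ by $\cB^i\bv$ at time $i$.
Identity \eqref{eq:split} also holds for $\cH$, with $\bar\mu_k$,
$\bR_{x,k}$, $\bar\rho_{k\ell}$ in place of $\mu$, $\bx\bx^\top$,
$\rho_{k\ell}(i)$. By \eqref{eq:equiv} and \eqref{eq:condmean}, the
weight $1-\eta\bar\mu_k$ is positive and $\|\bI-\nu\bR_{x,k}\|<1$. The
triangle inequality gives $\|\bI-\cH\|_*<1$. Finally
$\|\cA^\top\|_*\leq1$, because $\cA^\top$ forms convex combinations of
blocks.
\end{proof}

This is essentially the mean argument of~\cite{nassif2016}, carried out
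node by node. The advantage of the convex form \eqref{eq:split} is that
it also controls \emph{squared} norms.

\subsection{Mean-square error behavior}

Let $\bW(i)\triangleq\E\{\bwt(i)\bwt^\top(i)\}$. Since $\bwt(i)$ is
independent of $(\cB(i),\bu(i))$, recursion \eqref{eq:error} yields
\begin{equation}
\bW(i+1)=\cF\bW(i)+\bY(i),
\label{eq:second}
\end{equation}
where the linear operator $\cF$ and the driving term are
\begin{align*}
\cF\bX&\triangleq\E\{\cB(i)\bX\cB^\top(i)\},\\
\bY(i)&\triangleq\E\{\bu(i)\bu^\top(i)+\cB(i)\bmm(i)\bu^\top(i)\\
&\qquad\quad+\bu(i)\bmm^\top(i)\cB^\top(i)\}.
\end{align*}
The algorithm is \emph{mean-square stable} if $\bW(i)$ converges to a
finite limit that does not depend on the initial condition. The same is
then true of every weighted error
$\E\{\bwt^\top(i)\bSig\bwt(i)\}=\tr(\bSig\bW(i))$.

In~\cite{nassif2016}, $\cF$ is replaced by its first-order truncation
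\begin{equation}
\hF\bX\triangleq
\E\{\cA^\top(i)(\bX-\cH\bX-\bX\cH^\top)\cA(i)\}.
\label{eq:trunc}
\end{equation}
The $(NL)^2\times(NL)^2$ matrix in \cite[Theorem~2]{nassif2016} is the
matrix of $\hF$ when the entries of $\bX$ are listed block by block. We
call \eqref{eq:second} with $\hF$ in place of $\cF$ the \emph{truncated
recursion}.

For $\cF$ to be defined, here as in~\cite{nassif2016}, the regressors
must have finite fourth moments. Choose $\kappa_k>0$ with
\begin{equation}
\E\{\|\bx_k(i)\|^2\bx_k(i)\bx_k^\top(i)\}\preceq\kappa_k\bR_{x,k},
\label{eq:kappa}
\end{equation}
for instance $\kappa_k=\E\|\bx_k(i)\|^4/\lambda_{\min}(\bR_{x,k})$. The
step-sizes will be small enough as soon as
\begin{equation}
\mu_{\max,k}<\frac{2}{\kappa_k+2\eta}\quad\text{for all }k.
\label{eq:small}
\end{equation}
By \eqref{eq:equiv}, this makes the following constants positive:
\[
\delta_k\triangleq
\Big(2-\frac{\kappa_k\,\mu_{\max,k}}{1-\eta\mu_{\max,k}}\Big)
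\lambda_{\min}(\bR_{x,k}).
\]

\begin{lemma}[\textbf{One-step contraction}]
\label{lem:step}
Assume \eqref{eq:small}. Let $\bv$ be square integrable and independent
of the variables drawn at time $i$, and let $\bphi=(\bI-\cH(i))\bv$.
Then, for all $k$,
\begin{align}
\E\|\bphi_k\|^2&\leq(1-\delta_k\bar\mu_k)\,\|\bv\|_*^2,
\label{eq:adapt}\\
\E\|[\cB(i)\bv]_k\|^2&\leq\sum_\ell\bar a_{\ell k}\,\E\|\bphi_\ell\|^2.
\label{eq:combine}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\bs{M}(i)$ and $\bs{P}(i)$, which fixes $\nu$ and the
weights in \eqref{eq:split}, and write $\E'$ for the conditional
expectation. For a fixed $\bc\in\mathbb{R}^L$, expanding the square and
using \eqref{eq:kappa} gives the usual LMS estimate
\begin{align*}
\E'\|(\bI-\nu\bx\bx^\top)\bc\|^2
&\leq\|\bc\|^2-\nu(2-\nu\kappa_k)\,\bc^\top\bR_{x,k}\bc\\
&\leq(1-\delta_k\nu)\|\bc\|^2.
\end{align*}
In particular $1-\delta_k\nu\geq0$. By independence, we may use this
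estimate with $\bc=\bv_k$ and average over $\bv$. Jensen's inequality
applied to \eqref{eq:split} then gives
\begin{align*}
\E'\|\bphi_k\|^2
&\leq\big[(1-\eta\mu)(1-\delta_k\nu)+\eta\mu\big]\|\bv\|_*^2\\
&=(1-\delta_k\mu)\|\bv\|_*^2.
\end{align*}
Averaging over $\mu$ proves \eqref{eq:adapt}. Inequality
\eqref{eq:combine} is Jensen's inequality for
$[\cB(i)\bv]_k=\sum_\ell a_{\ell k}(i)\bphi_\ell$, whose weights are
independent of $\bphi$.
\end{proof}

\begin{theorem}[\textbf{Mean-square stability}]
\label{th:ms}
\leavevmode
\begin{enumerate}
\item[(a)] Assume \eqref{eq:small}. If all $\bar\mu_k$ are positive, or
if $\hF$ is stable, then $\cB$ and $\cF$ are stable and algorithm
\eqref{eq:alg} is mean-square stable. When $\hF$ is stable, the
truncated recursion converges as well.
\item[(b)] With or without \eqref{eq:small}, $\hF$ is stable and the
truncated recursion converges if
\begin{equation}
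0<\bar\mu_k<\frac{1}{\lambda_k+2\eta}\quad\text{for all }k.
\label{eq:condtrunc}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For a deterministic $\bv$, let $\bv(i)=\cB(i-1)\cdots\cB(0)\bv$. We
claim that $\|\bv(i)\|_*\to0$. If all $\bar\mu_k$ are positive, this
follows from Lemma~\ref{lem:step}, which gives
\[
\|\bv(i)\|_*^2\leq\big(1-\min_k\delta_k\bar\mu_k\big)^i\,\|\bv\|_*^2.
\]
The stability of $\hF$ is needed only in the degenerate case where some
node never adapts; see Appendix~\ref{app:idle}.

By independence over time, for deterministic $\bv$ and $\bv'$,
\[
\cB^i\bv=\E\,\bv(i),\qquad
\cF^i(\bv'\bv^\top)=\E\{\bv'(i)\bv^\top(i)\}.
\]
Both tend to zero by the Cauchy--Schwarz inequality. Rank-one matrices
span all matrices, so $\cB$ and $\cF$ are stable. Hence $\bmm(i)$
converges, and so does $\bY(i)$, which is a fixed affine function of
$\bmm(i)$. Since the powers of $\cF$ decay geometrically,
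\begin{equation}
\begin{split}
\bW(i)&=\cF^i\bW(0)+\sum_{j=0}^{i-1}\cF^{j}\bY(i-1-j)\\
&\longrightarrow(\cI-\cF)^{-1}\bY(\infty),
\end{split}
\label{eq:limit}
\end{equation}
where $\cI$ is the identity operator. The same computation applies to
the truncated recursion whenever $\cB$ and $\hF$ are stable.

(b) Under \eqref{eq:condtrunc}, $\cB$ is stable by
Theorem~\ref{th:mean}, and $\hF$ is stable by Appendix~\ref{app:F}.
\end{proof}

Part (a) contains \cite[Theorem~2]{nassif2016}. It replaces the
unquantified smallness hypothesis by \eqref{eq:small}, and it does not
presuppose that the truncated recursion describes the algorithm well.
Part (b) contains the condition of \cite[App.~B]{nassif2016}, which is
the case where all $\bar\mu_k$ are equal.

The performance formulas can now be read from \eqref{eq:second}. Let
$\zeta(i)\triangleq\tr(\bSig\bW(i))$ with $\bSig\succeq0$. The choice
$\bSig=\bI/N$ gives the network mean-square deviation.

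\begin{theorem}[\textbf{Transient performance}]
\label{th:transient}
Let $\bGam(0)=\bs{0}$ and $\bGam(i+1)=\cF\bGam(i)+(\cF-\cI)\bY(i)$. Then
\begin{multline*}
\zeta(i+1)=\zeta(i)\\
+\tr\big(\bSig\,[(\cF-\cI)\cF^i\bW(0)+\bY(i)+\bGam(i)]\big).
\end{multline*}
\end{theorem}

\begin{proof}
By \eqref{eq:second} and induction,
$\bGam(i)=(\cF-\cI)(\bW(i)-\cF^i\bW(0))$. The bracket thus equals
$(\cF-\cI)\bW(i)+\bY(i)=\bW(i+1)-\bW(i)$.
\end{proof}

\begin{theorem}[\textbf{Steady-state performance}]
\label{th:steady}
If $\cB$ and $\cF$ are stable, then
\[
\lim_{i\to\infty}\zeta(i)=\tr\big(\bSig\,(\cI-\cF)^{-1}\bY(\infty)\big),
\]
where $\bY(\infty)$ is $\bY(i)$ with $\bmm(i)$ replaced by
$(\bI-\cB)^{-1}\bu$.
\end{theorem}

\begin{proof}
Multiply \eqref{eq:limit} by $\bSig$ and take the trace.
\end{proof}

Both proofs hold unchanged for the truncated recursion, with $\hF$ in
place of $\cF$, and then give \cite[Theorems~3 and~4]{nassif2016} in
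matrix form. That paper merges the two cross terms of $\bY(i)$ into one.
This has no effect on $\zeta(i)$, because $\bSig$ is symmetric and $\hF$
commutes with transposition. Its Kronecker expressions remain useful for
evaluating the formulas numerically.

\section{Illustrative examples}
\label{sec:examples}

\subsection{Gaussian data over a Bernoulli network}

For zero-mean Gaussian regressors, the left side of \eqref{eq:kappa} is
$2\bR_{x,k}^2+\tr(\bR_{x,k})\bR_{x,k}$. Suppose that node $k$ uses the
step-size $\mu_k$ with probability $q_k>0$ and is idle otherwise. By
Theorem~\ref{th:ms}, the network is mean-square stable if
\[
0<\mu_k<\frac{2}{2\lambda_k+\tr(\bR_{x,k})+2\eta}
\quad\text{for all }k,
\]
whatever the topology and the link failure probabilities.

\subsection{Tightness of the bounds}

Take two nodes in different clusters, with $L=1$,
$\rho_{12}=\rho_{21}=1$, a constant step-size $\mu$, and regressors
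$\pm\sqrt{\lambda}$. Then $\kappa_k=\lambda_k=\lambda$, and $\cH(i)$ is
deterministic with eigenvalue $h=\mu(\lambda+2\eta)$ on $(1,-1)^\top$.
Thus $\cB$, $\cF$, and $\hF$ have eigenvalues $1-h$, $(1-h)^2$, and
$1-2h$. They cease to be stable at the upper bounds in
\eqref{eq:condmean}, \eqref{eq:small}, and \eqref{eq:condtrunc},
respectively.

\subsection{Need for small step-sizes}

Take one node with a standard Gaussian scalar regressor, $\eta=0$, and a
constant step-size $\mu$. Then $\hF=1-2\mu$ and $\cF=1-2\mu+3\mu^2$. At
$\mu=0.8$, condition \eqref{eq:condtrunc} holds, yet $\cF=1.32$. So the
smallness hypothesis of Theorem~\ref{th:ms}(a) cannot be dropped. Here
\eqref{eq:small} reads $\mu<2/3$, which is the exact threshold.

\section{Conclusion and perspectives}

After a rescaling of the step-size, the co-regularizer acts as one more
convex combination. The mean-square stability of asynchronous multitask
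diffusion therefore reduces to that of a single LMS filter. The argument
relies on independence over time, and extending it to temporally
correlated failures is a natural next step.

\appendices

\section{Nodes that never adapt}
\label{app:idle}

Assume \eqref{eq:small} and that $\hF$ is stable, and allow some
$\bar\mu_k$ to vanish. We show that $\|\bv(i)\|_*\to0$. By
Lemma~\ref{lem:step}, $\|\bv(i)\|_*^2$ is nonincreasing. Its limit is
$e=\max_ke_k$, where $e_k=\limsup_i\E\|\bv_k(i)\|^2$. Suppose that
$e>0$, and let $Z=\{k:e_k=e\}$.

Apply the lemma to $\bv(i)$. The upper limit of $\E\|\bphi_\ell\|^2$ is
less than $e$ if $\bar\mu_\ell>0$, by \eqref{eq:adapt}. It equals
$e_\ell$ if $\bar\mu_\ell=0$, since then $\bphi_\ell=\bv_\ell(i)$ almost
surely. By \eqref{eq:combine}, the conditions $k\in Z$ and
$\bar a_{\ell k}>0$ therefore force $\ell\in Z$ and $\bar\mu_\ell=0$.
For such $\ell$, the $\ell$-th block row of $\cH$ is zero. Hence, for
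$k,k'\in Z$, definition \eqref{eq:trunc} reduces to the convex
combination
\[
[\hF\bX]_{kk'}=\sum_{\ell,\ell'\in Z}
\E\{a_{\ell k}(i)\,a_{\ell'k'}(i)\}\,\bX_{\ell\ell'}.
\]
If every block of $\bX$ is $\bI_L$, the blocks of $\hF^n\bX$ indexed by
$Z\times Z$ equal $\bI_L$ for all $n$. This contradicts the stability of
$\hF$.

\section{Stability of $\hF$}
\label{app:F}

Let $\bG=\bI-2\cH$. Condition \eqref{eq:condtrunc} is
\eqref{eq:condmean} for the doubled step-sizes, so $\|\bG\|_*<1$ by
Theorem~\ref{th:mean}. Moreover,
\begin{equation}
\bX-\cH\bX-\bX\cH^\top=\tfrac12\,\bG\bX+\tfrac12\,(\bG\bX^\top)^\top.
\label{eq:half}
\end{equation}
Consider the norm $|\bX|=\max_{k,\ell}\|\bX_{k\ell}\|$, which is
invariant under transposition. Applying $\bG$ to the vectors
$\col\{\bX_{1\ell}\bc,\ldots,\bX_{N\ell}\bc\}$ with $\|\bc\|=1$ shows
that $|\bG\bX|\leq\|\bG\|_*|\bX|$. Each block of $\hF\bX$ is a convex
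combination of blocks of \eqref{eq:half}. Therefore
$|\hF\bX|\leq\|\bG\|_*|\bX|$, and $\hF$ is stable.

\end{document}
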